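\documentclass{article}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amssymb}
\usepackage{natbib}

\def\T{{\mathrm{\scriptscriptstyle T}}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\E}{E}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\Var}{\operatorname{var}}
\newcommand{\Cov}{\operatorname{cov}}
\newcommand{\gid}{\xrightarrow{\,d\,}}
\newcommand{\hb}{\hat\beta}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\title{Sample Splitting and Goodness-of-fit of Selected and Overfitted Time Series Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A time series model is usually checked after it has been chosen from the data, and the chosen model is often too large. Its parameters may then be unidentified or on the boundary, and the degrees of freedom correction for the portmanteau test loses its justification. Davis and Fernandes (2025) showed that no correction is needed when a fixed, regular ARMA or GARCH model is fitted to the first half of the data and checked on all of it. We show that the model need be neither fixed nor regular. Let an ARMA model be chosen, by any rule that sees only the first half, from a finite list of models defined by polynomial constraints, with orders at most $(p,q)$ and roots bounded away from the unit circle. Fit it by minimizing the portmanteau statistic of that half. If the noise is iid with finite variance and the chosen model contains the truth with probability tending to one, then the full-sample statistic with $h\ge p+q$ lags converges to $\chi^2_h$ at every fixed parameter value. With least squares fitting, the limiting error is geometrically small in $h$. The underlying theorem also gives a chi-squared limit at every point, singular or not, of a closed semialgebraic hypothesis about a mean vector. For autoregressions of slowly increasing order with finite fourth moments and convex candidate models, the probability of rejecting a correct model is controlled uniformly over a class of short-memory parameters. Conversely, the only tests on the autocorrelations that keep their iid level under every selection rule are functions of their sum of squares.
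\end{abstract}

\section{Introduction}

Building a time series model proceeds in three stages: identification, estimation and diagnostic checking. The theory of the last stage accounts for the second but usually ignores the first. The portmanteau tests of \citet{BP} and \citet{LB} refer the sum of $h$ squared residual autocorrelations to $\chi^2_{h-p-q}$. This presumes that the ARMA$(p,q)$ model was fixed in advance and that its parameter is identified and interior. In practice the orders and lags are chosen from plots or by AIC, which overfits with positive limiting probability \citep{Shibata}. An ARMA model with both orders too large has a common factor and is not identified, and its likelihood ratio has a limit given by the supremum of a functional of a Gaussian process \citep{DCG}. An overfitted GARCH model has parameters on the boundary. In these cases, counting parameters does not give the effect of the fit on the residuals.

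\citet{DF} proposed to estimate the parameter from the first half of the data and to compute residuals for the whole series. For ARMA and GARCH models they showed that the autocorrelation function (ACF) of the residuals, or of their squares, then has the same limit as for iid noise. With Gaussian noise the same is true of the auto-distance correlation function (ADCF). This is a time series form of the half-sample device of \citet{Durbin}; see also \citet{Stephens}. It has been carried over to generalized spectral tests by \citet{TJS} and to multivariate nonlinear portmanteau tests by \citet{JM}. These results assume an asymptotically linear estimator, and they rest on a cancellation between a variance and a covariance.

We show that for the portmanteau statistic the device has a different explanation, which does not involve the distribution of the estimator. To first order, fitting the model \emph{reflects} the vector of noise autocorrelations of the first half. The mirror may depend on that half in any way, and the reflected vector need not be Gaussian, but its length is unchanged. The second half adds an independent spherical Gaussian vector, so this length is all that matters.

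Theorem~\ref{thm-main} turns this observation into a $\chi^2_h$ limit for models defined by polynomial constraints, after arbitrary selection on the first half. The estimator may be any local minimizer of the first-half statistic that approaches the set of true parameter values. For ARMA models with roots bounded away from the unit circle, the only condition on the iid noise is a finite variance. The user does not have to find out whether the model is overfitted or where its singularities are, and there is no resampling or tuning sequence. This limit is pointwise in the parameter. For autoregressions with convex candidate models, which include all subset autoregressions, we also prove a uniform statement in which the order may grow with the sample size.

The closest earlier result is Corollary~2 of \citet{JM}, which contains the half-sample $\chi^2$ limit for a minimum portmanteau estimator in one fixed regular model. \citet{BKK} justify a portmanteau test after \emph{consistent} model selection, and \citet{CPR} treat GARCH parameters on the boundary with a modified bootstrap. For independent data, \citet{Chernoff} and \citet{Drton} describe the nonstandard limits of the likelihood ratio at boundary and singular points. Tests that remain valid at such points include the split likelihood ratio test of \citet{WRB}, which has a finite-sample guarantee but is conservative, and the bootstrap test of \citet{SDL}, which works from an explicit list of polynomial constraints. The geometric facts that we use are classical: the orthogonality of a projection onto a cone \citep{Moreau} and the curve selection lemma \citep{Milnor}, which is also the tool in \citet{Drton}. A related symmetry between training and generalization errors in singular models appears in \citet{Watanabe}. To our knowledge, the consequence for the half-sample device is new.

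Section~\ref{sec-port} begins with an illustration, states the general theorem, and applies it to ARMA models, GARCH models and independent observations. It ends with the uniform result. Section~\ref{sec-other} shows that other tests based on the ACF do not survive arbitrary selection, while the whole ACF, and the ADCF with Gaussian noise, survive order selection by AIC. Section~\ref{sec-power} discusses power. Proofs are in the Appendix.

\section{Asymptotics for the Portmanteau Statistic}\label{sec-port}

Throughout, $\{Z_j\}$ is iid, $X_j$ is a function of $(Z_i)_{i\le j}$, and the sample size is $n=2m$. A \emph{first-half rule} is a measurable function of the observations up to time $m$ and, possibly, of a randomization independent of $\{Z_j\}$. We write $\|\cdot\|$ for the Euclidean norm and $N$ for a standard Gaussian vector in $\R^h$. A dot denotes differentiation with respect to the parameter.

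\subsection{Autoregressive model}\label{sec-ar}

We begin informally. Suppose the data are iid, and let $\eta_1,\eta_2$ be $\sqrt m$ times the lag one sample autocorrelations of the two halves. Applied to the first half, AIC prefers an AR(1) model to white noise when $\eta_1^2>2$. If white noise is retained, $\sqrt n$ times the lag one residual autocorrelation is approximately $(\eta_1+\eta_2)/\sqrt2$. Otherwise the fitted coefficient $\eta_1/\sqrt m$ is subtracted from the autocorrelation, which gives $(-\eta_1+\eta_2)/\sqrt2$. Selection and estimation together have only changed the sign of $\eta_1$ on a symmetric event, so the limit is standard Gaussian.

With $h$ lags, let $e_1,e_2\in\R^h$ be the corresponding vectors for the two halves, and let $g/\sqrt m$ be the autocorrelation that the fitted model removes. Then $\sqrt n$ times the residual ACF has the form
\begin{equation}\label{eq-T}
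T_n=\frac{e_2+(e_1-2g)}{\sqrt2}+o_P(1),
\end{equation}
and
\begin{equation}\label{eq-D}
\|e_1-2g\|^2=\|e_1\|^2-4D,\qquad D=(e_1-g)^\T g .
\end{equation}
The fit makes $\|e_1-g\|$ small. If it cannot be improved by stretching or shrinking $g$, then $D=0$. This is the case whenever $g$ ranges over a cone. For example, an ARMA$(1,1)$ model fitted to white noise gives the nonconvex cone of multiples of the vectors $(1,a,\dots,a^{h-1})$.

The next lemma makes the argument precise and allows $h$ to depend on $n$. Call a sequence of random vectors $e$ \emph{asymptotically standard} if $\PP(e\in A)-\PP(N\in A)\to0$ uniformly over all balls $A\subset\R^h$. For fixed $h$ this follows from $e\gid N$ \citep{Rao}. Write $D^+$ and $D^-$ for the positive and negative parts of $D$.

\begin{lemma}\label{lem-reflect}
Suppose that \eqref{eq-T} holds with the remainder measured in norm, that $e_1$ and $e_2$ are asymptotically standard, and that $e_2$ is independent of $(e_1,g)$. Then, uniformly in $x$,
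\[
-\E\min(1,2D^+)-o(1)\le \PP(\|T_n\|^2>x)-\PP(\chi^2_h>x)\le \E\min(1,2D^-)+o(1).
\]
\end{lemma}

The classical test has no such protection. Suppose that AIC chooses a subset of the lags $1,\dots,p$ from the full sample, where $p\le h$ and the data are iid. The Box--Pierce statistic then has the limit $\sum_{k\le p}N_k^2\,\ind\{N_k^2\le2\}+\sum_{k>p}N_k^2$. Its mean is about $h-0.57p$, while the nominal degrees of freedom average $h-0.16p$. The gap exceeds the standard deviation once $p$ is large compared with $\sqrt h$.

\subsection{General framework}\label{sec-gen}

Let $\Theta\subset\R^d$ be compact and let $h$ be fixed. For $\beta\in\Theta$, let $r_t(\beta)\in\R^h$ be a vector of diagnostics computed from $X_1,\dots,X_t$, such as the residual ACF at lags $1,\dots,h$. The portmanteau statistic is
\[
Q_t(\beta)=t\,\|r_t(\beta)\|^2 .
\]
The true parameter need not be unique. We suppose that the true values form a nonempty set $\Theta_0=\{\beta\in\Theta:f(\beta)=0\}$, where $f:\R^d\to\R^\nu$ is a polynomial map. This map depends on the truth and is used only in the analysis. Derivatives are taken relative to $\Theta$, so they are one-sided at its boundary.

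\begin{assumption}\label{as-exp}
With probability tending to one,
\[
r_t(\beta)=\frac1t\sum_{j=1}^t\xi_j+M_t(\beta)f(\beta)+\Delta_t(\beta),\qquad\beta\in\Theta .
\]
Here $\xi_j=\xi(Z_{j-\ell},\dots,Z_j)$, for some fixed $\ell$, is a martingale difference sequence with covariance matrix $I_h$. The functions $M_t$ and $\Delta_t$ are differentiable, and for a continuous nonrandom $h\times\nu$ matrix function $M$,
\[
\sup_\Theta\|M_t-M\|=o_P(1),\quad \sup_\Theta\|\dot M_t\|=O_P(1),\quad \sup_\Theta\big(\|\Delta_t\|+\|\dot\Delta_t\|\big)=o_P(t^{-1/2}).
\]
\end{assumption}

\begin{assumption}\label{as-rank}
The matrix $M(\beta)$ has full column rank for every $\beta\in\Theta_0$.
\end{assumption}

Nothing is assumed about the rank of $\dot f$, so Assumption~\ref{as-rank} does not require $\beta$ to be identified, even locally.

A set is \emph{semialgebraic} if it is a finite union of sets defined by finitely many polynomial equations and inequalities. The candidate models are fixed semialgebraic sets $S_1,\dots,S_K\subset\Theta$. They need not be nested, convex or smooth. A \emph{half-sample fit} is a first-half rule $\hb\in\Theta$ which, with probability tending to one, is a local minimizer of $Q_m$ on at least one of the candidates. The way in which the candidate and the local minimizer are chosen is left open. The fit is \emph{consistent} if $f(\hb)=o_P(1)$ or, equivalently, if its distance from $\Theta_0$ is $o_P(1)$. It need not converge to a point.

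\begin{theorem}\label{thm-main}
Under Assumptions~\ref{as-exp} and \ref{as-rank}, every consistent half-sample fit satisfies
\[
Q_n(\hb)\gid\chi^2_h .
\]
\end{theorem}

Call a candidate \emph{correct} if it meets $\Theta_0$. Since $Q_m/m\to\|Mf\|^2$ uniformly in probability, the global minimizer over a compact correct candidate is consistent whenever $Mf$ vanishes only on $\Theta_0$. By Assumption~\ref{as-rank}, $Mf$ has no other zeros near $\Theta_0$, so such a candidate always has a consistent local minimizer.

The main step in the proof is to show that the fitted value of $f$ can be stretched and shrunk within the model, wherever the fit has landed. This must be done by an arbitrarily small movement of $\beta$, because $M$ varies along $\Theta_0$.

\begin{lemma}\label{lem-euler}
Let $S\subset\R^d$ be bounded and semialgebraic, and let $f$ be a polynomial map. For every $\epsilon>0$ there is a $\delta>0$ with the following property. If $\beta\in S$ and $\|f(\beta)\|<\delta$, then some continuously differentiable curve $(-1,1)\to S$ passes through $\beta$ at time zero with a velocity $v$ such that
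\[
\|v\|\le\epsilon,\qquad \|\dot f(\beta)v-f(\beta)\|\le\epsilon\|f(\beta)\| .
\]
\end{lemma}

The following lemma verifies Assumption~\ref{as-exp} for autocorrelations. In it, $Y_j(\beta)$ is a residual or a squared residual computed from the infinite past, and $\hat Y_j(\beta)$ is its observable version. The sample ACF is mean corrected. The correction may be omitted when $Y_j$ and $A_j(\beta)$ have mean zero, and we omit it for ARMA models.

\begin{lemma}\label{lem-acf}
Suppose that $Y_j(\beta)=Y_j+f(\beta)^\T A_j(\beta)$, where $Y_j$ is a fixed function of $Z_j$ with finite variance and $A_j(\cdot)$ is a fixed function of $(Z_i)_{i\le j}$. Suppose that $A_j$ is continuously differentiable with $\E\sup_\Theta(\|A_0\|^2+\|\dot A_0\|^2)<\infty$, and that $\Var Y_0(\beta)>0$ on $\Theta$. Suppose also that, for some $\kappa<1$, the difference $\hat Y_j(\beta)-Y_j(\beta)$ and its gradient are almost surely $O(\kappa^j)$ uniformly on $\Theta$. Then the sample ACF of $\hat Y_1(\beta),\dots,\hat Y_t(\beta)$ at lags $1,\dots,h$ satisfies Assumption~\ref{as-exp}. For $\beta\in\Theta_0$, row $l$ of $M(\beta)$ is $\Cov(Y_0,A_l(\beta)^\T)/\Var Y_0$.
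\end{lemma}

\subsection{ARMA model}\label{sec-arma}

Fix maximal orders $p,q$ and a number $\kappa_0\in(0,1)$. For $\beta=(\phi_1,\dots,\phi_p,\theta_1,\dots,\theta_q)$, put $\phi(z)=1-\sum_k\phi_kz^k$ and $\theta(z)=1+\sum_k\theta_kz^k$. Let $\Theta$ be the compact semialgebraic set on which $\phi(z)\theta(z)\ne0$ for $|z|<1/\kappa_0$. The data follow the causal model
\[
\phi^0(B)X_j=\theta^0(B)Z_j,\qquad \E Z_0=0,\quad 0<\E Z_0^2<\infty,
\]
where $B$ is the backshift operator and $\phi^0,\theta^0$ are the polynomials of some $\beta_0\in\Theta$. The residuals $\hat Z_j(\beta)$ are obtained from $Z_j(\beta)=\theta(B)^{-1}\phi(B)X_j$ by setting $X_i=0$ for $i\le0$, and $r_t(\beta)$ is their ACF.

Define $f=(f_1,\dots,f_{p+q})^\T$ and the coefficients $a_i$ by
\[
\phi(z)\theta^0(z)-\theta(z)\phi^0(z)=\sum_{k=1}^{p+q}f_k(\beta)z^k,\qquad \frac1{\theta(z)\phi^0(z)}=\sum_{i\ge0}a_i(\beta)z^i ,
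\]
with $a_i=0$ for $i<0$. Then $\Theta_0$ consists of all representations of the true filter, with or without common factors, and
\begin{equation}\label{eq-arma}
Z_j(\beta)=Z_j+f(\beta)^\T A_j(\beta),\qquad A_{jk}(\beta)=\sum_{i\ge0}a_i(\beta)Z_{j-k-i}.
\end{equation}
Lower orders, zero coefficients, sign constraints and multiplicative seasonal factors all define compact semialgebraic subsets of $\Theta$.

\begin{theorem}\label{thm-arma}
Let a first-half rule choose $\hat S$ from a fixed finite list of nonempty compact semialgebraic subsets of $\Theta$. Suppose that $\hat S$ is correct with probability tending to one.
\begin{enumerate}
\item[(a)] If $\hb$ minimizes $Q_m$ over $\hat S$ and $h\ge p+q$, then $Q_n(\hb)\gid\chi^2_h$.
\item[(b)] If $\hb$ minimizes $\sum_{j=1}^m\hat Z_j(\beta)^2$ over $\hat S$, then for every $\kappa\in(\kappa_0,1)$ and $h\ge1$,
\[
\limsup_{n\to\infty}\,\sup_x\big|\PP(Q_n(\hb)\le x)-\PP(\chi^2_h\le x)\big|\le c\,\kappa^h,
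\]
where $c$ depends only on $p,q,\kappa_0$ and $\kappa$.
\end{enumerate}
\end{theorem}

The condition on the rule only excludes underfitting. It holds for AIC and BIC, computed from the residual sum of squares, as soon as one candidate is correct. The approximation in (b) is of the same kind as in the classical Box--Pierce test, which also neglects filter coefficients beyond lag $h$. The estimator in (a) is the univariate generalized covariance estimator of \citet{GJ}.

\begin{remark}
For a rule that may underfit, the test in (a) still satisfies
\[
\limsup_{n\to\infty}\PP\big(Q_n(\hb)>\chi^2_h(1-\alpha),\ \hat S\text{ is correct}\big)\le\alpha,
\]
where $\chi_h^2(1-\alpha)$ is the $1-\alpha$ quantile. To see this, add $\{\beta_0\}$ to the list and apply the theorem to the rule that chooses this set whenever $\hat S$ is incorrect.
\end{remark}

\subsection{GARCH model}\label{sec-garch}

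The ACF of squared residuals does not depend on their scale. We therefore write the GARCH$(p,q)$ model as $X_j=\sigma_jZ_j$ with $\E Z_0^2=1$ and
\[
\sigma_j^2=c_0\,\tau_j(\beta_0),\qquad \tau_j(\beta)=1+b(B)^{-1}a(B)X_j^2 ,
\]
where $c_0>0$, $a(z)=\sum_{k=1}^pa_kz^k$ and $b(z)=1-\sum_{k=1}^qb_kz^k$. The vector $\beta$ of these coefficients ranges over the set $\Theta$ given by $0\le a_k\le C$, $b_k\ge0$ and $\sum_kb_k\le\kappa_0<1$. Zero coefficients are allowed. Let $r_t(\beta)$ be the ACF of $X_j^2/\hat\tau_j(\beta)$, where $\hat\tau_j$ is computed with $X_i=0$ for $i\le0$.

Let $a^0,b^0$ be the polynomials of $\beta_0\in\Theta$, with $b^0=1$ if $a^0=0$. Take $f(\beta)$ to be the coefficients of $z,\dots,z^\nu$ in $ab^0-a^0b$, where $\nu$ is the largest degree of this polynomial on $\Theta$.

\begin{corollary}\label{cor-garch}
Suppose that $\{X_j\}$ is causal and strictly stationary, $\E X_0^8<\infty$ and $\Var Z_0^2>0$. If Assumption~\ref{as-rank} holds, then $Q_n(\hb)\gid\chi^2_h$ for every consistent half-sample fit. Assumption~\ref{as-rank} does hold when $a^0=0$ and $h\ge p$.
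\end{corollary}

The last case is that of a GARCH model fitted to iid data. There the ARCH coefficients are on the boundary and, at the same time, the coefficients $b_k$ are not identified. In other cases Assumption~\ref{as-rank} remains a hypothesis. For a regular model it says that the Jacobian of the limiting ACF has full rank.

\subsection{Independent observations}

Theorem~\ref{thm-main} also applies to independent data. Let $X_j$ be iid in $\R^h$ with mean $\beta_0$ and nonsingular covariance matrix $\Sigma$. Let $\bar X_t$ and $\hat\Sigma_t$ be the sample mean and covariance matrix of the first $t$ observations.

\begin{corollary}\label{cor-iid}
Let $S\subset\R^h$ be closed and semialgebraic, and let $\hb$ minimize $(\bar X_m-\beta)^\T\hat\Sigma_m^{-1}(\bar X_m-\beta)$ over $S$. Then for every $\beta_0\in S$,
\[
n(\bar X_n-\hb)^\T\hat\Sigma_n^{-1}(\bar X_n-\hb)\gid\chi^2_h .
\]
\end{corollary}

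This is Theorem~\ref{thm-main} with $r_t(\beta)=\hat\Sigma_t^{-1/2}(\bar X_t-\beta)$, $f(\beta)=\beta-\beta_0$, $M_t=-\hat\Sigma_t^{-1/2}$ and $\xi_j=\Sigma^{-1/2}(X_j-\beta_0)$. For $\Theta$ we take a closed ball around $\beta_0$, which contains $\hb$ with probability tending to one.

Taking $X_j$ to be a vector of products or of cell indicators gives tests of factor analysis models, latent class models and rank constraints. For such hypotheses the limit of the likelihood ratio depends on the tangent cone at the unknown $\beta_0$. It can be stochastically larger or smaller than the usual chi-squared law \citep[Examples 1.1 and 1.2]{Drton}. The limit in Corollary~\ref{cor-iid} depends on neither $\beta_0$ nor $S$.

\subsection{Autoregressions of increasing order}

Pointwise limits after model selection can mislead when some coefficients are of order $n^{-1/2}$ \citep{LP}. Theorem~\ref{thm-main} is not free of this concern. If the truth is within order $n^{-1/2}$ of a singular point of a nonconvex model, then $D$ can be negative, and we make no claim about the level. For convex models, on the other hand, $D\ge0$ to first order wherever in the model the truth lies. This leads to a uniform result with no limit on the number of candidates.

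Fix $C<\infty$, $\kappa<1$ and a noise distribution with mean zero and $0<\E Z_0^4<\infty$. Let $\mathcal B_p$ be the set of $\beta\in\R^p$ with $\sum_k|\beta_k|\le C$ for which $X_j=\sum_k\beta_kX_{j-k}+Z_j$ has a causal solution $\sum_i\psi_iZ_{j-i}$ with $|\psi_i|\le C\kappa^i$. Here and in Theorem~\ref{thm-aic} we suppose that the initial values $X_{1-p},\dots,X_0$ are observed and used in the residuals.

\begin{theorem}\label{thm-grow}
Let $p=p_n\ge1$ and $h=h_n$ satisfy $(h-p)/\log n\to\infty$ and $h^6/n\to0$. Let a first-half rule choose a nonempty closed convex set $\hat S\subset\R^p$, and let $\hb$ be the least squares estimator over $\hat S$ from the first half. Then
\[
\PP_\beta\big(Q_n(\hb)>\chi^2_h(1-\alpha),\ \beta\in\hat S\big)\le\alpha+o(1).
\]
If $\hat S$ is always a linear subspace, then
\[
\sup_x\big|\PP_\beta(Q_n(\hb)\le x)-\PP(\chi^2_h\le x)\big|\le\PP_\beta(\beta\notin\hat S)+o(1).
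\]
Both $o(1)$ terms are uniform over $\beta\in\mathcal B_p$ and over all rules.
\end{theorem}

The theorem allows a search over all $2^p$ subsets of lags with $p$ proportional to $h$. This is the range in which the calculation of Section~\ref{sec-ar} shows the classical correction to be furthest off.

\section{Asymptotics for Other Functions of the Residuals}\label{sec-other}

In a fixed regular model the half-sample device also justifies the bounds $\pm1.96/\sqrt n$ at individual lags. The next result shows that tests of this kind cannot be protected against arbitrary selection, so that the restriction to the portmanteau statistic in Section~\ref{sec-port} is necessary.

Let the data be iid with mean zero and finite positive variance. For a unit vector $w\in\R^h$ and a ball $A\subset\R^h$, consider the following first-half rule within the AR$(h)$ model. If $\sqrt m\,r_m(0)\in A$, minimize $Q_m$ over $\{bw:|b|\le1/(2h)\}$. Otherwise set $\hb=0$. Both candidates are correct.

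\begin{theorem}\label{thm-converse}
Let $\psi:\R^h\to[0,1]$ be a test function that is continuous almost everywhere. If
\[
\limsup_{n\to\infty}\E\,\psi\big(\sqrt n\,r_n(\hb)\big)\le\E\,\psi(N)
\]
for every $w$ and $A$, then $\psi(x)$ is almost everywhere equal to a function of $\|x\|$.
\end{theorem}

The most common selection rule has additional symmetry, and for it the stronger conclusions of \citet{DF} do carry over. Let $\{X_j\}$ be a causal autoregression of order $p_0\le p$, where $p$ is fixed and the noise has mean zero and finite positive variance. Let $\mathrm{RSS}_k$ be the residual sum of squares of the least squares AR$(k)$ fit to $X_1,\dots,X_m$. Choose $\hat p$ to minimize $m\log\mathrm{RSS}_k+2k$ over $0\le k\le p$. Let $\hb$ be the corresponding estimator and $\hat Z_1,\dots,\hat Z_n$ its residuals.

For a lag $h$, let $C_{nh}(s,t)$ be the joint empirical characteristic function of the pairs $(\hat Z_{j-h},\hat Z_j)$ minus the product of its marginals. The auto-distance covariance with weight measure $\mu$ is $\|C_{nh}\|_\mu^2=\int|C_{nh}|^2d\mu$, and the ADCF is its ratio to the value at lag zero. For the true noise, $\sqrt n\,C_{nh}$ converges to a Gaussian process $G_h$ \citep{DMMW}. For ordinary residuals the limit contains an additional term \citep{WD}.

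\begin{theorem}\label{thm-aic}
After order selection by AIC on the first half, $\sqrt n\,r_n(\hb)\gid\mathcal N_h(0,I_h)$ for every $h\ge1$. If in addition the noise is Gaussian and $\int(1+s^4+t^4)\,d\mu(s,t)<\infty$, then
\[
n\|C_{nh}\|_\mu^2\gid\|G_h\|^2_\mu .
\]
\end{theorem}

\section{A Power Comparison}\label{sec-power}

A simple way to obtain a valid test in an irregular model $S$ is to refer $\min_{\beta\in S}Q_n(\beta)$ to $\chi^2_h$, since this minimum is at most $Q_n(\beta_0)$. The half-sample test uses the same critical value, and $Q_n(\hb)\ge\min_{\beta\in S}Q_n(\beta)$. It therefore rejects on every sample on which the conservative test rejects, while having the nominal level in the limit.

Local power can be calculated exactly in the Gaussian form of the problem. Let the observations be iid $\mathcal N_h(\delta/\sqrt n,I_h)$ and let $r_t(\beta)=\bar X_t-\beta$. Let the candidates be closed cones, and suppose that $\delta^\T x\le0$ for every $x$ in every candidate. The vector $y=\sqrt m\,\bar X_m$ equals $e_1+\delta/\sqrt2$ with $e_1$ standard Gaussian. Whichever cone is selected, its nearest point $g=\sqrt m\,\hb$ to $y$ satisfies $(y-g)^\T g=0$. Thus
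\[
2Q_n(\hb)=\big\|e_2+y+\delta/\sqrt2-2g\big\|^2,\qquad
\big\|y+\delta/\sqrt2-2g\big\|^2=\big\|e_1+\sqrt2\,\delta\big\|^2-2\sqrt2\,\delta^\T g ,
\]
where $e_2$ is standard Gaussian and independent of the first half. Conditioning on the first half shows that $Q_n(\hb)$ is stochastically at least as large as the noncentral variable $\chi^2_h(\|\delta\|^2)$. The two have the same distribution when $\delta$ is orthogonal to the candidates.

Against these alternatives the test is at least as powerful as the portmanteau test that is told the null value of the parameter. In contrast, selecting a linear model on the first half and then fitting and testing it on the second half gives noncentrality $\|\delta\|^2/2$. For a single regular model fixed in advance, the classical test has the full noncentrality with fewer degrees of freedom, and it remains preferable there.

\appendix
\section{Proofs}

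We write $c$ for positive constants that need not be the same at each occurrence. In the proofs for linear models we take $\E Z_0^2=1$, which is no loss of generality.

\subsection{Proof of Lemma~\ref{lem-reflect}}

The variable $\|N+a\|^2$ is a mixture of $\chi^2_{h+2J}$ variables, where $J$ is Poisson with mean $\|a\|^2/2$. This has two consequences. First, the function
\[
H_x(\lambda)=\PP(\|N+a\|^2>2x),\qquad\|a\|^2=\lambda,
\]
is nondecreasing in $\lambda$, with Lipschitz constant $1/2$. Second, the density of $\|N+a\|$ is bounded by an absolute constant, because this is true of the chi densities. In particular, adding an $o_P(1)$ term preserves the property of being asymptotically standard.

Let $T_n'$ be the leading term in \eqref{eq-T}. Conditioning on $(e_1,g)$ and using \eqref{eq-D}, we have uniformly in $x$
\[
\PP(\|T_n'\|^2>x)=\E H_x(\|e_1\|^2-4D)+o(1).
\]
The difference $H_x(\|e_1\|^2-4D)-H_x(\|e_1\|^2)$ lies between $-\min(1,2D^+)$ and $\min(1,2D^-)$. Let $N'$ be an independent copy of $N$. Since $H_x$ is monotone with values in $[0,1]$, we have uniformly in $x$
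\[
\E H_x(\|e_1\|^2)=\E H_x(\|N'\|^2)+o(1)=\PP(\|N+N'\|^2>2x)+o(1)=\PP(\chi^2_h>x)+o(1).
\]
This proves the bounds for $T_n'$. They pass to $T_n$ because $\|T_n\|-\|T_n'\|=o_P(1)$ and $\|N\|$ has a bounded density.

\subsection{Proof of Lemma~\ref{lem-euler}}

We use three facts from \citet[Chapters 2 and 8]{BCR}.
\begin{enumerate}
\item[(i)] A semialgebraic set is a finite union of semialgebraic analytic submanifolds.
\item[(ii)] A set defined from semialgebraic sets by logical operations and quantifiers over real variables is semialgebraic.
\item[(iii)] If $\beta^*$ is in the closure of a semialgebraic set, there is an analytic curve $\gamma$ on $(-1,1)$ with $\gamma(0)=\beta^*$ and with $\gamma(t)$ in the set for $0<t<1$.
\end{enumerate}
By (i) we may assume that $S$ is a manifold, so that every tangent vector is the velocity of a curve in $S$. Let $S_\epsilon$ be the set of $\beta\in S$ at which no tangent vector satisfies the two inequalities. By (ii), the tangent bundle of $S$ and the set $S_\epsilon$ are semialgebraic. Also $f\ne0$ on $S_\epsilon$, since $v=0$ will do where $f=0$.

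Suppose that $\|f\|$ is not bounded away from zero on $S_\epsilon$. As $S$ is bounded, the closure of $S_\epsilon$ contains a zero $\beta^*$ of $f$. Take $\gamma$ as in (iii). Then $f(\gamma(t))=t^ka+O(t^{k+1})$ for some $k\ge1$ and $a\ne0$, and this expansion can be differentiated. For $t>0$ the vector $v=t\gamma'(t)/k$ is tangent to $S$ at $\gamma(t)$. It is $O(t)$, and
\[
\dot f(\gamma(t))v=\frac tk\,\frac{d}{dt}f(\gamma(t))=f(\gamma(t))+O(t^{k+1}).
\]
Both inequalities therefore hold for small $t>0$, which contradicts $\gamma(t)\in S_\epsilon$.

\subsection{Proof of Theorem~\ref{thm-main}}

All functions of $\beta$ are evaluated at $\hb$. Put
\[
e_1=\frac1{\sqrt m}\sum_{j=1}^m\xi_j,\qquad e_2=\frac1{\sqrt m}\sum_{j=m+\ell+1}^n\xi_j,\qquad g=-\sqrt m\,Mf .
\]
The vector $e_2$ is independent of $(e_1,g)$, and both $e_1$ and $e_2$ converge in distribution to $N$ by the martingale central limit theorem. The set $\Theta_0$ is compact and $\hb$ is consistent. Hence Assumption~\ref{as-rank} gives $\sqrt m\|f\|\le c\|g\|$ with probability tending to one, and
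\[
\sqrt m\,r_m=e_1-g+o_P(1+\|g\|).
\]

Apply Lemma~\ref{lem-euler} to each of $S_1,\dots,S_K$, with $\epsilon=\epsilon_n$ tending to zero sufficiently slowly. With probability tending to one, there is a curve through $\hb$, inside a candidate on which $\hb$ is a local minimizer, whose velocity satisfies
\begin{equation}\label{eq-v}
\|v\|\le\epsilon_n,\qquad\|\dot fv-f\|\le\epsilon_n\|f\| .
\end{equation}
The bounds below are uniform over such $v$, so no measurable choice is needed. By Assumption~\ref{as-exp},
\[
\sqrt m\,\dot r_mv=\sqrt m\,M_m\dot fv+\sqrt m\,(\dot M_mv)f+\sqrt m\,\dot\Delta_mv=-g+o_P(1+\|g\|).
\]
The derivative of $Q_m$ along the curve vanishes at $\hb$, that is, $r_m^\T\dot r_mv=0$. Therefore
\[
D=e_1^\T g-\|g\|^2=o_P(1+\|g\|^2).
\]
Since $e_1=O_P(1)$, this gives first $g=O_P(1)$ and then $D=o_P(1)$. Assumption~\ref{as-exp} with $t=n$ now yields
\[
\sqrt n\,r_n=(e_1+e_2)/\sqrt2-\sqrt2\,g+o_P(1).
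\]
This is \eqref{eq-T}, and Lemma~\ref{lem-reflect} completes the proof.

\subsection{Proof of Lemma~\ref{lem-acf}}

For two series $U,V$, let $c_t(l;U,V)$ be the sample covariance of $U_{j-l}$ and $V_j^\T$. By bilinearity,
\[
c_t(l;Y(\beta),Y(\beta))=c_t(l;Y,Y)+L_t(l;\beta)f(\beta),
\]
where $L_t(l;\beta)=c_t(l;Y,A)+c_t(l;A,Y)^\T+f^\T c_t(l;A,A)$. By the uniform ergodic theorem, $L_t(l;\cdot)$ converges uniformly to its continuous population version. By the Cauchy--Schwarz inequality, its derivative is $O_P(1)$ uniformly.

Let $\hat\rho_t$ be the sample ACF of the iid series $Y_j$. The sample ACF of $Y_j(\beta)$ at lag $l$ equals
\[
\hat\rho_t(l)+\frac{L_t(l;\beta)-\hat\rho_t(l)L_t(0;\beta)}{c_t(0;Y(\beta),Y(\beta))}\,f(\beta).
\]
Take the fraction as row $l$ of $M_t(\beta)$. Its denominator converges uniformly to the positive continuous function $\Var Y_0(\beta)$, so $M_t$ has the required properties. The formula on $\Theta_0$ follows because $A_0$ and $Y_l$ are independent.

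Next, $\hat\rho_t(l)=t^{-1}\sum_{j\le t}\xi_{jl}+o_P(t^{-1/2})$ with $\xi_{jl}=(Y_j-\E Y_0)(Y_{j-l}-\E Y_0)/\Var Y_0$, and this remainder does not involve $\beta$. Finally, a stationary integrable sequence is almost surely $o(j)$. Replacing $Y_j(\beta)$ by $\hat Y_j(\beta)$ therefore changes the sample autocovariances and their gradients by $O(1/t)$, almost surely and uniformly on $\Theta$. These two errors make up $\Delta_t$.

\subsection{Proof of Theorem~\ref{thm-arma}}

Fix $\kappa\in(\kappa_0,1)$. By Cauchy's estimate, the $i$th coefficients of $1/(\theta\phi^0)$ and of $\phi/\theta$, and their gradients, are bounded by $c\kappa^i$ on $\Theta$. Thus Lemma~\ref{lem-acf} applies to \eqref{eq-arma} for every $h$. On $\Theta_0$ the $(l,k)$ entry of $M(\beta)$ is $a_{l-k}(\beta)$. Since $a_0=1$, the first $p+q$ rows form a unit triangular matrix when $h\ge p+q$, and Assumption~\ref{as-rank} holds.

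\medskip\noindent\emph{Part (a).} By Theorem~\ref{thm-main} and the comment after it, it suffices to show that the population ACF of $Z_j(\beta)$ vanishes at lags $1,\dots,h$ only when $\beta\in\Theta_0$. This series is a causal ARMA process with both orders at most $p+q$. At a lag $l>p+q$, its autocovariance is a linear combination of those at lags $l-1,\dots,l-p-q$, which are all positive lags. So if the first $p+q$ autocorrelations vanish, all of them do. The transfer function $\phi\theta^0/(\theta\phi^0)$ then has constant modulus on the unit circle. It is analytic and free of zeros on the closed disc and equals one at the origin. By the maximum principle it is identically one, so $f(\beta)=0$.

\medskip\noindent\emph{Part (b).} Write $Z_j(\beta)=Z_j+\sum_{l\ge1}u_lZ_{j-l}$, where $u_l=\sum_ka_{l-k}f_k$. Since $\sum_kf_kz^k=\theta(z)\phi^0(z)\sum_lu_lz^l$, we have
\begin{equation}\label{eq-u}
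\|f\|\le c\|u\|,\qquad|u_l|\le c\kappa^l\|u\| ,
\end{equation}
where $\|u\|$ is the $\ell^2$ norm. The criterion divided by $m$ converges uniformly to $1+\|u\|^2$, so $\hb$ is consistent. From now on all functions are evaluated at $\hb$. Put
\[
g=-\sqrt m\,u\in\ell^2,\qquad\varepsilon_l=\frac1{\sqrt m}\sum_{j=1}^mZ_jZ_{j-l},\qquad\Lambda_k=\sum_{l>k}\kappa^l|\varepsilon_l| .
\]
Then $\E\varepsilon_l^2=1$ and $\E\Lambda_k^2\le c\kappa^{2k}$. Moreover, $m^{-1/2}\sum_{j\le m}Z_jA_j$ and $m^{-1/2}\sum_{j\le m}Z_j\dot A_j$ are bounded in norm by $c\Lambda_0$, uniformly on $\Theta$.

Choose a curve in $\hat S$ with velocity $v$ as in \eqref{eq-v}. The derivative of $Z_j(\beta)$ along it is $V_j+w_j$, where
\[
V_j=f^\T A_j,\qquad w_j=(\dot fv-f)^\T A_j+f^\T\dot A_jv .
\]
The initial values change the gradient of the criterion by $O_P(1)$, and $\|v\|\le\epsilon_n$. The first order condition therefore reads
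\[
\sum_{j=1}^m(Z_j+V_j)(V_j+w_j)=o_P(1).
\]
Here $\sum_jZ_jV_j=-\sum_l\varepsilon_lg_l$, and $\sum_jV_j^2=\|g\|^2(1+o_P(1))$ by \eqref{eq-u} and the uniform ergodic theorem. By \eqref{eq-v} and \eqref{eq-u}, $\sum_jZ_jw_j=o_P(\|g\|)$ and $\sum_jV_jw_j=o_P(\|g\|^2)$. Hence
\begin{equation}\label{eq-orth}
\sum_{l\ge1}(\varepsilon_l-g_l)g_l=o_P(1+\|g\|^2).
\end{equation}
Since $|\sum_l\varepsilon_lg_l|\le c\Lambda_0\|g\|$, it follows that $\|g\|\le c\Lambda_0+o_P(1)$, and the right side of \eqref{eq-orth} is $o_P(1)$.

The continuous matrix functions $M$ and $(a_{l-k})$ agree on $\Theta_0$, so they differ by $o_P(1)$ at $\hb$. Assumption~\ref{as-exp} then gives \eqref{eq-T} for $\sqrt n\,r_n$, with $e_1=(\varepsilon_1,\dots,\varepsilon_h)^\T$ and with the first $h$ coordinates of $g$. By \eqref{eq-u} and \eqref{eq-orth},
\[
|D|\le\Big|\sum_{l>h}(\varepsilon_l-g_l)g_l\Big|+o_P(1)\le c\big(\Lambda_0\Lambda_h+\kappa^{2h}\Lambda_0^2\big)+o_P(1).
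\]
The first term on the right has expectation at most $c\kappa^h$, and Lemma~\ref{lem-reflect} gives the result.

\subsection{Proof of Corollary~\ref{cor-garch}}

With $Y_j=c_0Z_j^2$ we have $X_j^2/\tau_j(\beta)=Y_j+f(\beta)^\T A_j(\beta)$, where
\[
A_{jk}(\beta)=-\frac{Y_j}{\tau_j(\beta)}\,\{b(B)b^0(B)\}^{-1}X_{j-k}^2 .
\]
On $\Theta$, the coefficients of $a/b$ and $1/(bb^0)$ and their gradients are bounded by $c\kappa^i$ for some $\kappa<1$. Put $U_j=\sum_{i\ge1}\kappa^iX_{j-i}^2$. Since $\tau_j\ge1$, we have $\|A_j\|+\|\dot A_j\|\le cZ_j^2(1+U_j)^2$. This is square integrable because $\E X_0^8<\infty$ and $Z_j$ is independent of $U_j$. The variance of $X_j^2/\tau_j(\beta)$ is positive, as its conditional variance given the past is positive. Also $\hat\tau_j\ge1$, and $\hat\tau_j-\tau_j$ and its gradient are bounded by $c\kappa^jU_1$. The remaining factors in the truncation error are stationary with a finite moment, so they grow at most polynomially. Lemma~\ref{lem-acf} applies, and Theorem~\ref{thm-main} gives the first assertion.

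If $a^0=0$, then $f(\beta)=(a_1,\dots,a_p)^\T$ and $X_j^2=Y_j$, and $\tau_j=1$ on $\Theta_0$. There the $(l,k)$ entry of $M(\beta)$ is $-c_0$ times the coefficient of $z^{l-k}$ in $1/b(z)$. The first $p$ rows form a triangular matrix with nonzero diagonal.

\subsection{Proof of Theorem~\ref{thm-grow}}

It suffices to treat an arbitrary sequence of parameters $\beta\in\mathcal B_p$ and rules. On the event $\beta\notin\hat S$, redefine $\hb=\beta$. This does not affect the first assertion, and it accounts for the term $\PP_\beta(\beta\notin\hat S)$ in the second. The residuals are $Z_j-V_j$, where for all integers $j$
\[
V_j=\sum_{k=1}^p(\hb_k-\beta_k)X_{j-k}=\sum_{l\ge1}u_lZ_{j-l}.
\]
Moving from $\hb$ towards $\beta$ cannot reduce the sum of squares. Hence
\begin{equation}\label{eq-vi}
\sum_{j=1}^m(Z_j-V_j)V_j\ge0,
\end{equation}
with equality when $\hat S$ is a linear subspace.

\medskip\noindent\emph{The first half.} Put $u=(u_1,\dots,u_h)^\T$ and $W_j=(Z_{j-1},\dots,Z_{j-h})^\T$. Multiplying $\sum_lu_lz^l$ by $1-\sum_k\beta_kz^k$ shows that $\sum_k|\hb_k-\beta_k|\le c\sqrt p\,\|u\|$. It follows that $|u_l|\le c\sqrt p\,\kappa^{l-p}\|u\|$ for $l>h$. Since $(h-p)/\log n\to\infty$,
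\[
\max_{|j|\le n}|V_j-u^\T W_j|=o_P(n^{-2})\|u\| .
\]
This error is negligible in all the sums below. The average of $W_jW_j^\T$ over any given interval of length at least $m$ differs from $I_h$ by $O_P(h/\sqrt n)$ in Frobenius norm, because each entry has variance $O(1/n)$. Put $g=\sqrt m\,u$ and $e_1=m^{-1/2}\sum_{j=1}^mZ_jW_j$, so that $\E\|e_1\|^2=h$. The left side of \eqref{eq-vi} equals
\[
e_1^\T g-\|g\|^2+O_P(h/\sqrt n)\big(\|g\|+\|g\|^2\big).
\]
Thus $\|g\|=O_P(\sqrt h)$, and the left side of \eqref{eq-vi} is $D+O_P(h^2/\sqrt n)$. We conclude that $D^-=o_P(1)$, and that $D=o_P(1)$ in the linear case.

\medskip\noindent\emph{The residual ACF.} The bounds above give $\sum_{j=1-h}^nV_j^2=O_P(h)$. The numerator of the $l$th coordinate of $\sqrt n\,r_n$ is $n^{-1/2}\sum_{j=l+1}^n(Z_j-V_j)(Z_{j-l}-V_{j-l})$. Starting the sum at $j=1$, and then dropping the products $V_jV_{j-l}$, changes it by $O_P(h/\sqrt n)$ uniformly in $l\le h$. The three remaining products give the following vectors.
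\begin{itemize}
\item The products $Z_jZ_{j-l}$ give $(e_1+e_2')/\sqrt2$, where $e_2'=m^{-1/2}\sum_{j=m+1}^nZ_jW_j$.
\item The products $V_jZ_{j-l}$ give $\sqrt2\,g+O_P(h^{3/2}/\sqrt n)$.
\item The products $Z_jV_{j-l}$ give $u$ multiplied by the matrix with entries $n^{-1/2}\sum_jZ_jZ_{j-l-k}$. Each entry has second moment one, so this vector is $O_P(h^{3/2}/\sqrt n)$.
\end{itemize}
The numerator has norm $O_P(\sqrt h)$ and the denominator is $1+O_P(\sqrt{h/n})$. Hence \eqref{eq-T} holds with $e_2'$ in place of $e_2$.

\medskip\noindent\emph{Gaussian approximation.} Take $J=\lfloor m/b\rfloor$ disjoint blocks of length $b=\lceil h^{5/2}\rceil$ in the second half. Let $\zeta_i$ have $l$th coordinate $(b-l)^{-1/2}\sum Z_jZ_{j-l}$, summed over the pairs that lie in block $i$. The $\zeta_i$ are iid with mean zero and covariance matrix $I_h$. By Burkholder's inequality their coordinates have bounded fourth moments, so $\E\|\zeta_1\|^3\le ch^{3/2}$.

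The vector $e_2=J^{-1/2}\sum_i\zeta_i$ is independent of $(e_1,g)$. The correlation between the $l$th coordinates of $e_2$ and $e_2'$ is $\{J(b-l)/m\}^{1/2}$, and so
\[
\E\|e_2-e_2'\|^2\le2h(h/b+b/m)\to0 .
\]
For a normalized sum of $J$ iid vectors in $\R^h$ with mean zero and identity covariance, \citet{Bentkus} bounds the error of the Gaussian approximation over all convex sets by $ch^{1/4}\E\|\zeta_1\|^3/\sqrt J$. Here this is $O(h^3/\sqrt n)=o(1)$, so $e_2$ is asymptotically standard. The same blocking shows that $e_1$ is within $o_P(1)$ of an asymptotically standard vector, and hence is one itself. Both assertions now follow from Lemma~\ref{lem-reflect}.

\subsection{Proof of Theorem~\ref{thm-converse}}

Here $f(\beta)=-\beta$ and $M(0)=I_h$. By the proofs of Theorems~\ref{thm-main} and \ref{thm-arma}, the minimizer $\hat b$ is $O_P(n^{-1/2})$, and hence is interior with probability tending to one. Its first order condition gives $\sqrt m\,\hat b=w^\T e_1+o_P(1)$. Also $\sqrt m\,r_m(0)=e_1+o_P(1)$. Let $R_w=I_h-2ww^\T$. In \eqref{eq-T}, the vector $e_1-2g$ is then asymptotically $R_we_1$ if $e_1\in A$ and $e_1$ otherwise.

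Put $\Psi(y)=\E\,\psi((y+N)/\sqrt2)$, which is continuous. The limit law of $\sqrt n\,r_n(\hb)$ has a density, so
\[
\lim_{n\to\infty}\E\,\psi\big(\sqrt n\,r_n(\hb)\big)-\E\,\psi(N)=\E\big[\{\Psi(R_wN)-\Psi(N)\}\ind\{N\in A\}\big].
\]
By hypothesis this is at most zero for every ball $A$. Thus $\Psi(R_wy)\le\Psi(y)$ for all $y$, and equality follows from $R_w^2=I_h$. Reflections generate the orthogonal group, so $\Psi$ is invariant under this group. It follows that $\psi$ and its average over the group have the same convolution with a Gaussian density. Gaussian convolution is injective on bounded measurable functions, so the two agree almost everywhere.

\subsection{Proof of Theorem~\ref{thm-aic}}

Let $U_{j1},\dots,U_{jp}$ be the Gram--Schmidt orthonormalization of $X_{j-1},\dots,X_{j-p}$ in $L^2$, and put $\eta_l=m^{-1/2}\sum_{j=1}^mZ_jU_{jl}$. For $k<p_0$, $\mathrm{RSS}_k/m$ has a limit greater than one. For $k\ge p_0$,
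\[
\mathrm{RSS}_k=\sum_{j=1}^mZ_j^2-\sum_{l\le k}\eta_l^2+o_P(1).
\]
The vector $\eta$ is asymptotically standard Gaussian, so ties have probability zero in the limit. With probability tending to one, $\hat p$ therefore equals the maximizer $k(\eta)$ of $\sum_{l\le k}(\eta_l^2-2)$ over $p_0\le k\le p$. The residuals are
\[
\hat Z_j=Z_j-\frac1{\sqrt m}\sum_{l\le k(\eta)}(\eta_l+o_P(1))U_{jl},
\]
where the $o_P(1)$ terms do not depend on $j$.

We claim that both statistics have an expansion
\begin{equation}\label{eq-hilbert}
\frac1{\sqrt n}\sum_{j=1}^n\xi_j-\sqrt2\sum_{l\le k(\eta)}c_l\eta_l+o_P(1),\qquad c_l=\E[\xi_jZ_jU_{jl}],
\end{equation}
in a Hilbert space, where $\xi_j$ is a square integrable martingale difference that depends only on $Z_{j-h},\dots,Z_j$.

For $\sqrt n\,r_n$, take $\xi_j=Z_jW_j$ with $W_j=(Z_{j-1},\dots,Z_{j-h})^\T$. Expanding the products and applying the ergodic theorem gives \eqref{eq-hilbert} with coefficients $\E[W_jU_{jl}]$, and these equal $c_l$.

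For $\sqrt n\,C_{nh}$, work in $L^2(\mu)$. Take $\xi_j=(e^{isZ_{j-h}}-\varphi(s))(e^{itZ_j}-\varphi(t))$, where $\varphi$ is the characteristic function of $Z_0$. Expand the exponentials to first order in $\hat Z_j-Z_j$. The remainder is $(s^2+t^2)O_P(n^{-1/2})$ uniformly in $(s,t)$, which is negligible in $L^2(\mu)$. By the ergodic theorem and dominated convergence we obtain \eqref{eq-hilbert} with coefficients
\[
it\varphi(t)\,\E\big[(e^{isZ_{j-h}}-\varphi(s))U_{jl}\big].
\]
The term from differentiating $e^{isZ_{j-h}}$ has limit zero, because $Z_j$ is independent of the past. For Gaussian noise $\E[Z_0e^{itZ_0}]=it\varphi(t)$, so these coefficients also equal $c_l$. This proves the claim.

By the central limit theorem for stationary martingale differences in a Hilbert space, \eqref{eq-hilbert} converges in distribution to
\[
\frac1{\sqrt2}\Big(G''+G'-2\sum_{l\le k(\eta)}c_l\eta_l\Big).
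\]
Here $\eta$ is now standard Gaussian, $G'$ and $G''$ are copies of the limit for the true noise, $(G',\eta)$ is jointly Gaussian with $\E[G'\eta_l]=c_l$, and $G''$ is independent of $(G',\eta)$. Write $G'=G^\perp+\sum_{l\le p}c_l\eta_l$, where $G^\perp$ is independent of $\eta$. The subtraction changes the signs of the first $k(\eta)$ coordinates of $\eta$. Since $k(\eta)$ depends only on their absolute values, this leaves the distribution of $\eta$ unchanged. The limit is therefore distributed as $(G'+G'')/\sqrt2$, and hence as $G'$. This proves both assertions.

\end{document}
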